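# Recursive Stochastic Logic Programs Are as Succinct as Arithmetic Circuits on Finite Bayesian Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian logic programs (BLPs) give each random atom one value per possible world, whereas stochastic logic programs (SLPs) make a fresh choice at every call. The known translations from BLPs to SLPs either forbid shared random atoms or have exponentially many ground clauses.

This paper determines the cost of a translation up to a polynomial. We consider queries with a finite Bayesian network, and function-free SLPs measured by their ground size. One SLP, labelled with real constants and the parameters of the BLP, must be correct for all positive parameter values.

When answers are read from the usual normalized distribution over yield atoms, the size of the smallest SLP is polynomially equivalent to the arithmetic circuit complexity of the query, with subtraction and division allowed. For complete SLPs the overhead is at most quasi-polynomial. Consequently all queries have polynomial-size translations if and only if VP = VNP over the reals. Under the generalized Riemann hypothesis, this last equivalence also holds when refutation probabilities must equal the answers without normalization.

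## 1 Introduction

SLPs [Muggleton, 1996] and BLPs [Kersting and De Raedt, 2001] represent the domain-frequency and possible-worlds approaches to probabilistic logic. Puech and Muggleton [2003] asked what lies in their intersection. Their *standard translation* handles *safe* queries, in which no random atom is used twice. Their *BN translation* handles any finite network, but through a clause with one ground instance per possible world. They tentatively concluded that BLPs are the more expressive formalism.

### 1.1 Motivations

Since a finite network can always be translated, what matters is the size of the result. Two questions arise:

- Which BLPs have small SLP translations?
- Do all of them?

Our answer to the first question is: exactly those whose answers can be computed with few arithmetic operations. The computation may use determinants, inclusion–exclusion or any other cancellation, although the SLP only adds and multiplies positive labels before its final normalization. The second question turns out to be Valiant's problem VP versus VNP. Both answers hold under the conventions of Section 2.

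A non-recursive SLP is a monotone arithmetic circuit, like those used to compile Bayesian networks [Darwiche, 2003]. Such circuits can be exponentially larger than circuits with subtraction [Valiant, 1980; Jerrum and Snir, 1982]. This gap motivates the study of probabilistic circuits with negative weights [de Colnet and Mengel, 2021; Broadrick et al., 2025]. Fomin et al. [2016] showed that division closes the gap for spanning trees, but not for all rational functions. Hrubeš [2020] showed that a monotone circuit can carry an arbitrary polynomial as a tiny perturbation of a fixed one. We use recursion to extract such a perturbation exactly. We know of no earlier language with positive weights that has been shown to match general circuits on every Bayesian network query.

With normalization, this extraction is short. Without it, no extraction that merely assumes positivity can exist (Proposition 6), and most of our work goes into that case.

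### 1.2 Outline

Section 2 gives the definitions and states the results. Section 3 presents three translations:

- the *reciprocal translation*, which has polynomial overhead;
- the *complete translation*, whose labels sum to 1 for each predicate;
- the *direct translation*, which needs no normalization and is small under a complexity hypothesis.

Section 4 turns SLPs back into circuits and finishes the proofs.

## 2 Background

A *parameter row* is a vector of at least two positive variables, its *entries*, that sum to 1. Finitely many rows range over a product Θ of open simplices. Dropping the last entry of each row identifies Θ with a bounded convex open subset of a Euclidean space.

### 2.1 Stochastic Logic Programs

**Syntax:** An SLP $S$ is a finite list of ground clauses $\ell: A\leftarrow A_1,\dots,A_k$, where $k\ge0$ and the label $\ell$ is a positive real number or an entry. A function-free, range-restricted program is identified with its ground instances. The size $|S|$ is the number of occurrences of atoms. The program is *complete* if the labels of each predicate sum to 1. Like the translations of Puech and Muggleton, our programs need not be complete unless we say so.

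**Semantics:** $P(A/S)$ is the sum, over all refutations of $A$, of the product of the labels used. These numbers form the least solution in $[0,\infty]$ of the system $x=\Psi(\theta,x)$, where

$$\Psi_A(\theta,x)=\sum_{\ell:\,A\leftarrow A_1,\dots,A_k}\ell\,x_{A_1}\cdots x_{A_k}.$$

The *yield distribution* of a goal $g(V)$ gives $g(v)$ the probability $P(g(v)/S)/\sum_uP(g(u)/S)$ [Cussens, 2001].

### 2.2 Bayesian Logic Programs

**Syntax:** A *query* $B$ consists of a ground Bayesian atom $G$, possibly empty evidence $e$, and the finite Bayesian network that the BLP generates for them. Each row of each conditional probability table is a fixed probability vector or a parameter row. Rows may be shared, and safety is not assumed. The size $|B|$ is the number of cells in the tables.

Combining rules are taken to be expanded into auxiliary nodes with fixed tables. This covers noisy-or, noisy-max and averaging. It does not cover non-polynomial rules, such as the maximum of two probabilities.

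**Semantics:** Let $f_v(\theta)=P(G=v,e)$. This is a nonnegative combination of monomials of degree at most $|B|$ in the entries, so it is identically zero or positive on Θ. We discard the values with $f_v\equiv0$ and assume that some remain. The *answers* are $\pi_v=f_v/\sum_uf_u$.

### 2.3 Arithmetic Circuits

Let $L(B)$ be the least number of operations $+,-,\times,\div$ that compute all the rational functions $\pi_v$ from the entries and real constants.

VP is the class of families of real polynomials with polynomially bounded degree and circuit size. VNP consists of the sums of such families over all Boolean values of some variables. The two classes coincide exactly when the permanent is in VP [Valiant, 1979].

A *branching program* is a layered acyclic graph with edges labelled by constants or variables. It computes the sum, over source-to-sink paths, of the product of the labels. Formulas and determinants have branching programs of polynomial size.

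We use two classical facts, in which $s$ also bounds the number of variables.

- **(F1)** If a rational function has a circuit of size $s$, and its reduced numerator and denominator have degree at most $d$, then both have division-free circuits of size $\mathrm{poly}(s,d)$ [Kaltofen, 1988; Strassen, 1973].
- **(F2)** A polynomial of degree $d\ge2$ with a circuit of size $s$ has a branching program of size $(sd)^{O(\log d)}$ [Valiant et al., 1983].

### 2.4 Formulation of the Problem

**Definition (translation):** An SLP $S$ is a *translation* of $B$ if, for all $\theta\in\Theta$, the numbers $P(g(v)/S)$ are positive and finite and the yield distribution is $(\pi_v)$. It is a *direct translation* if $P(g(v)/S)=\pi_v$ for all $v$ and $\theta$.

Direct translation is the equivalence of semantics used by Puech and Muggleton. Their translations copy table cells into labels, so they work for all parameter values at once. Without this requirement, one could simply store the numerical answers as labels.

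**Theorem 1:** *Every query $B$ has a translation of size $\mathrm{poly}(L(B),|B|)$. Conversely, every translation $S$ satisfies $L(B)\le\mathrm{poly}(|S|,|B|)$.*

**Theorem 2:** *Every query $B$ has a complete translation of size $(L(B)+|B|)^{O(\log|B|)}$. If the $f_v$ have branching programs of size $t$, it has one of size $\mathrm{poly}(t,|B|)$.*

**Theorem 3:** *Consider the following statements.*

- *(a) VP = VNP over the reals.*
- *(b) All queries have translations of size $\mathrm{poly}(|B|)$.*
- *(c) All queries have direct translations of size $\mathrm{poly}(|B|)$.*

*Then (a) and (b) are equivalent, and (c) implies both. Under the generalized Riemann hypothesis (GRH), all three are equivalent.*

All the programs that we construct have labels in $(0,1]$.

## 3 From BLPs to SLPs

### 3.1 Reciprocal Translations

Let $\mu$ be the product of all entries.

**Lemma 1:** *There are polynomials $p_v$ of degree at most $|B|^2$, with division-free circuits of size $\mathrm{poly}(L(B),|B|)$, such that $\pi_v=p_v/\sum_up_u$. Moreover, $p_v\ge\delta\mu^{|B|^2}$ on Θ for some $\delta\in(0,1)$.*

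*Proof.* Write $\pi_v=a_v/b_v$ in lowest terms. Then $a_v$ divides $f_v$, and $b_v$ divides $f=\sum_uf_u$. Neither vanishes on the connected set Θ, so both may be taken positive. Put $p_v=a_v\prod_{u\ne v}b_u$ and apply (F1).

If there are $k$ values, then $p_v$ divides $f_vf^{k-1}$, with a cofactor that is positive and bounded on Θ. The product $f_vf^{k-1}$ is at least a positive multiple of a monomial of degree at most $|B|^2$. This gives the lower bound. ∎

We encode a signed number as the bias of a pair of atoms, as in [Etessami and Yannakakis, 2009; Hrubeš, 2020]. A loop then turns the bias into its reciprocal.

**Definition (reciprocal translation):** Write the circuits for the $p_v$ with $+$, $\times$ and real constants. Give each gate $a$ two atoms $A^+,A^-$ and a constant $M_a$, as follows.

- If $a$ is the entry $\theta_i$ of a row, let $M_a=1$. Take facts $\theta_j:T_j$ for the entries of that row, and clauses $\frac12:A^+$, $\;\frac12:A^+\leftarrow T_i$, and $\frac12:A^-\leftarrow T_j$ for $j\ne i$.
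- If $a$ is a constant, let $M_a=|a|+1$. Take the facts $\frac12(1\pm a/M_a):A^\pm$.
- If $a=a_1+a_2$, let $M_a=M_{a_1}+M_{a_2}$. Take $M_{a_i}/M_a:A^\pm\leftarrow A_i^\pm$ for $i=1,2$.
- If $a=a_1a_2$, let $M_a=M_{a_1}M_{a_2}$. Take $1:A^{\sigma\tau}\leftarrow A_1^\sigma,A_2^\tau$ for all signs $\sigma,\tau$.

Let $A_v^\pm$ and $M_v$ belong to the output $p_v$. Add the clauses

$$1:R_v,\qquad 1:R_v\leftarrow A_v^-,R_v,\qquad 1:R_v\leftarrow R_v,A_v^-.$$

Finally, add a clause with head $g(v)$, label $M_v/\sum_uM_u$, and body consisting of all $R_u$ with $u\ne v$.

**Proposition 1:** *This program is a translation of size $\mathrm{poly}(L(B),|B|)$.*

*Proof.* Induction on the gates gives $P(A^\pm/S)=\frac12(1\pm a/M_a)$. Thus $P(R_v/S)$ is the least solution of $x=1+(1-p_v/M_v)x$. The coefficient of $x$ lies in $[0,1)$, so the solution is $M_v/p_v$. Hence $P(g(v)/S)$ is $p_v$ times a positive finite factor independent of $v$. ∎

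**Example:** Three sensors $a,b,c$ fire independently with probability $\theta$. An alarm rings when $(a\wedge b)\vee(b\wedge c)\vee(a\wedge c)$ holds. The query is unsafe, and the standard translation returns the wrong value $1-(1-\theta^2)^3$. Inclusion–exclusion gives $p_{yes}=3\theta^2-2\theta^3$. Simplifying the construction by hand, we have

$$1-\tfrac15p_{yes}=\tfrac25+\tfrac25\theta^3+\tfrac35(1-\theta)+\tfrac35\theta(1-\theta).$$

Each term on the right becomes a recursive clause for $R_{yes}$. Exchanging $\theta$ and $1-\theta$ gives the clauses for $R_{no}$. At $\theta=0.2$ the two atoms have weights $48.08$ and $5.58$. The yield probability of *yes* is $5.58/53.66=0.104$, as required.

### 3.2 Complete Translations

In a complete program all refutation probabilities are at most 1, so the loop above is not available. We replace it by a gambler's ruin process.

**Definition (test):** A *test* is a finite acyclic Markov chain with two exits, heads and tails. Each step is drawn from a fixed distribution or a parameter row. A test becomes a complete program by taking one nullary predicate per state and one clause per transition. Each exit receives one clause of label 1, whose body we are free to choose.

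**Proposition 2:** *Let $p$ have a branching program of size $t$, and let $p\ge\varepsilon=\delta\mu^{|B|^2}$ on Θ, with $0<\delta<1$. Then some complete SLP of size $\mathrm{poly}(t,|B|)$ has an atom of probability $\varepsilon/p$.*

*Proof.* Let the branching program have depth $D$, out-degree at most $w$, and constants of absolute value at most $C\ge1$. Walk from the source, carrying the sign $+$. At each vertex choose one of $w$ slots uniformly, and proceed as follows.

- If the slot holds an edge with constant label $a$, follow it with probability $|a|/C$ and multiply the sign by that of $a$.
- If it holds an edge labelled $\theta_i$, follow it with probability $\theta_i/C$, using one fixed draw and one draw from the row.
- In every other case, stop and return a uniformly random sign.

At the sink, return the current sign. The expected sign is $cp$, where $c=(wC)^{-D}$. So some test has heads probability $\alpha=\frac12(1-cp)$. Sequences of draws give tests with heads probabilities $c\varepsilon$ and $\beta=\frac12(1-c\varepsilon)$. Note that $\alpha\le\beta$ and $\beta>0$.

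Define an atom $H$ that runs the $\alpha$-test or the $\beta$-test, each with probability $\frac12$. Heads in the first has an empty body. Heads in the second has body $H,H$. Tails in either has body $H$. The resulting equation is $(\alpha+\beta)h=\alpha+\beta h^2$. Its roots are $1$ and $\alpha/\beta$, so $h=\alpha/\beta$.

Define an atom $R$ that runs the $c\varepsilon$-test, with an empty body on heads and body $H,R$ on tails. Its equation is

$$x=c\varepsilon+(1-c\varepsilon)hx=c\varepsilon+(1-cp)x,$$

so $x=\varepsilon/p$. ∎

*Proof of Theorem 2.* For the first claim, apply Proposition 2 to the polynomials of Lemma 1, using (F2). For the second, apply it to $p_v=f_v$. Use the same $\varepsilon$ for all $k$ values, and call the resulting atoms $R_v$. Give $g(v)$ one clause, with label $1/k$ and body $(R_u)_{u\ne v}$. The program is complete, and $P(g(v)/S)$ is proportional to $p_v$. ∎

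**Remark:** These programs have infinite derivations with positive probability. They represent the answers exactly, but are not terminating samplers.

### 3.3 Direct Translations

We use the following hypothesis.

**(H)** VP = VNP over the reals, and PP ⊆ P/poly.

Under GRH, the first half of (H) implies the second [Bürgisser, 2000].

**Proposition 3:** *Under (H), every query has a direct translation of size $\mathrm{poly}(|B|)$.*

The idea is to make the program carry a proof that its answer is positive. A multilinear polynomial that is nonnegative on the vertices of a cube is nonnegative inside it: round the coordinates one by one, without ever increasing the value. This is the method of conditional expectations. Recursion lets an SLP imitate each rounding step, except when the two choices are tied. We make several runs with different thresholds, and certify algebraically that they cannot all meet a tie. Certificates given by circuits go back to [Grochow and Pitassi, 2018; Alekseev et al., 2020].

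Throughout, a polynomial is *small* if it has a division-free circuit of size $\mathrm{poly}(|B|)$. Its degree may be exponential.

**Positive Programs:**

**Definition:** A *positive program* is a sequence of positive functions on Θ. Each is one of the following:

- a constant or an entry;
- the sum, product or quotient of two earlier functions;
- the positive solution $y$, for earlier functions $\alpha,\beta,\gamma$, of

$$\alpha y-\beta/y=\beta+\gamma-\alpha.\tag{1}$$

A *coin* is a function $c$ such that both $c$ and $1-c$ occur. A product of coins can be made a coin, since $1-ab=(1-a)+a(1-b)$.

The next lemma uses von Neumann's rejection trick and a quadratic recursion in the spirit of Mossel and Peres [2005].

**Lemma 2:** *If all the $f_v$ occur in a positive program of length $t$, then $B$ has a direct translation of size $\mathrm{poly}(t,|B|)$.*

*Proof.* We represent each function $u$ by two atoms with probabilities $u_1=u/(1+u)$ and $u_0=1/(1+u)$. Constants are represented by facts. Reciprocals are obtained by exchanging the atoms.

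Suppose $a+b+c=1$ with $a,b>0$. The equations $x_1=a+cx_1$ and $x_0=b+cx_0$ then represent $a/b$. We use this in three cases, writing one clause per monomial:

| function | $a$ | $b$ | $c$ |
|---|---|---|---|
| $\theta_i$ | $\frac12\theta_i$ | $\frac12$ | $\frac12\sum_{j\ne i}\theta_j$ |
| $uw$ | $u_1w_1$ | $u_0w_0$ | $u_1w_0+u_0w_1$ |
| $u+w$ | $u_1w_0+u_0w_1$ | $u_0w_0$ | $u_1w_1$ |

Equation (1) is invariant under scaling $(\alpha,\beta,\gamma)$. Representing $\alpha/(\beta+\gamma)$ provides an atom of probability $\alpha/(\alpha+\beta+\gamma)$, and similarly for $\beta$ and $\gamma$. So we may assume that $\alpha,\beta,\gamma$ are probabilities of atoms and sum to 1. Write clauses for

$$x_0=\alpha+\gamma x_0^2,\qquad x_1=\beta+\gamma x_1+\gamma x_0x_1.$$

Since $\alpha+\gamma<1$, the least $x_0$ lies in $(0,1)$. The first equation gives $(1-x_0)(1-\gamma-\gamma x_0)=\beta$, so $x_1=1-x_0$. Substituting $x_0=1/(1+y)$ into the first equation gives (1).

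Finally, representing $f_v/\sum_{u\ne v}f_u$ provides an atom of probability $\pi_v$. A query with only one value needs only a fact. ∎

**Lemma 3:** *Let $d$ be computed from coins by a division-free circuit of size $t$. Each of the following can be appended to the positive program in $O(t+1)$ steps.*

*(i) The functions $M\pm d$, for a constant $M\ge1$ that depends only on the circuit.*

*(ii) Given a coin $\rho$: the function $d^2+2\rho^2$, coins $\sigma,\eta$, and positive functions $d^+,d^-$ such that*

$$d^+=(1-\sigma)d+\rho\eta,\qquad d^-=-\sigma d+\rho\eta,\qquad\sigma(1-\sigma)d=\rho\eta(1-2\sigma).\tag{2}$$

When $\rho$ is small, $\sigma$ is a smoothed indicator of $d<0$.

*Proof.* (i) Take $M=1$ for a coin and $M=|a|+1$ for a constant $a$. At a sum or difference, add the appropriate functions. At a product, use

$$2(MM'\pm ab)=(M+a)(M'\pm b)+(M-a)(M'\mp b).$$

(ii) Put $\alpha=M+1$, $\beta=\rho^2/\alpha$ and $\gamma=(M+d)+(1-\beta)$. These can be appended, because $1-\beta=(M+(1-\rho)(1+\rho))/\alpha$. Solve (1), and put $Y=\alpha y$, $Y'=\beta/y$ and $K=Y+Y'$. Then $Y-Y'=d$ and $YY'=\rho^2$, so $Y^2+Y'^2=d^2+2\rho^2$. Take

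$$\sigma=Y'/K,\qquad\eta=\rho/K,\qquad d^+=Y^2/K,\qquad d^-=Y'^2/K.$$

The identities (2) follow by substitution. The complements are $1-\sigma=Y/K$ and $1-\eta=(Y^3+\rho^3)/(KY(Y+\rho))$. ∎

**Small Certificates:**

A family of polynomials indexed by bit strings of polynomial length is *small* if a single small polynomial specializes to each member when the index bits are substituted. Index sets will be recognized by polynomial-size Boolean circuits. Lemmas 4 and 5 apply to families, since index bits may be treated as variables. Each use increases size polynomially, and we nest the uses only to constant depth.

**Lemma 4:** *Under (H), the sum and the product of a small family are small. The coefficients of a small polynomial with respect to some of its variables form a small family, indexed by exponents in binary.*

*Proof.* The first claim is due to Koiran and Perifel [2011, Theorems 3 and 4 and Remark 4]; we recall how (H) enters. Treat the real constants as variables. Their proofs show unconditionally that the bits of the integer coefficients of the sum and product are computable in the nonuniform counting hierarchy. That hierarchy collapses to P/poly if PP ⊆ P/poly [Bürgisser, 2009]. Introduce new variables for the powers $X_i^{2^j}$ and $2^{2^j}$. Valiant's criterion puts the resulting polynomial in VNP, hence in VP. Repeated squaring undoes the substitution.

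For the second claim, let $\zeta$ be a primitive $K$-th root of unity, where $K$ is a power of 2 exceeding all exponents involved. Then

$$[X^a]Q=K^{-m}\sum_{b\in\{0,\dots,K-1\}^m}\zeta^{-a\cdot b}\,Q(\zeta^{b_1},\dots,\zeta^{b_m}).$$

A power with binary exponent $k$ is small in the bits of $k$, since $z^k=\prod_i(1+k_i(z^{2^i}-1))$. Complex constants are simulated by real and imaginary parts. So the first claim applies. ∎

**Lemma 5:** *Assume (H). If a small polynomial $Q(X,s)$ vanishes for all $s\in\{0,1\}^m$, then $Q=\sum_is_i(1-s_i)H_i$ with small $H_i$. Here $H_i=0$ whenever $Q$ does not involve $s_i$.*

*Proof.* Let $Q_i$ be the multilinear interpolant of $Q$ in $s_1,\dots,s_i$ at the Boolean points. It is small by Lemma 4, and $Q_0=Q$, $Q_m=0$. The difference $Q_{i-1}-Q_i=\sum_aF_as_i^a$ vanishes at $s_i=0$ and $s_i=1$. Its quotient by $s_i(1-s_i)$ is

$$H_i=\sum_{b<K}\ \sum_{a\le b+1}F_as_i^b,$$

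where $K$ bounds the degree. This is small by Lemma 4. If $Q$ does not involve $s_i$, then $Q_{i-1}=Q_i$. ∎

The next lemma uses the deformation of Canny [1990]. It is close to the counting-hierarchy algorithms for resultants of Andrews et al. [2026], which Bürgisser [2026] relates to the permanent.

**Lemma 6:** *Assume (H). Take a small family of tuples $(h_0,\dots,h_m)$ of polynomials in $X_1,\dots,X_m$, all of degree less than $D\le\mathrm{poly}(|B|)$. Then some small nonzero polynomial $A$ satisfies $A(h_0,\dots,h_m)=0$ for every tuple.*

*Proof.* Fix a tuple. With new variables $\lambda,y_0,\dots,y_m$, put $G_j=\lambda(h_j-y_j)$ and $F_j=X_j^D-G_j$ for $1\le j\le m$. The leading monomials $X_j^D$ are coprime, so the quotient by the $F_j$ is free of rank $K=D^m$ over $\mathbb R[\lambda,y_1,\dots,y_m]$. Let $\chi(y,\lambda)$ be the characteristic polynomial, in the variable $y_0$, of multiplication by $h_0$.

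We first show that the $\chi$ form a small family. Let $J=\det(\partial F_i/\partial X_j)$. The multidimensional Newton formula [Aizenberg and Kytmanov, 1981; Cattani et al., 1996] gives the trace of multiplication by $h_0^k$ as

$$t_k=\sum_{i\in\mathbb N^m}\Big[\prod_jX_j^{Di_j+D-1}\Big]\ h_0^k\,J\prod_jG_j^{i_j}.$$

Comparing degrees shows that only terms with $\sum_ji_j\le kD$ contribute. So $(t_k)_{k\le K}$ is a small family. For $0\le a\le K$, Newton's identities give

$$[y_0^{K-a}]\chi=[z^a]\sum_{l=0}^K\frac1{l!}\Big(-\sum_{k=1}^K\frac{t_kz^k}k\Big)^l.$$

Both $1/k$ and $1/l!$ equal the constant $1/K!$ times a product over an easily recognized subset of $\{1,\dots,K\}$. Lemma 4 therefore shows that the $\chi$ form a small family.

Let $A(y)$ be the leading coefficient in $\lambda$ of the product of all the $\chi$. It is small and nonzero, and it is the product of their leading coefficients.

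For any point $\xi$ and any $\lambda\ne0$, put $y_0=h_0(\xi)$ and $y_j=h_j(\xi)-\xi_j^D/\lambda$. Then $\xi$ is a common zero of the $F_j$, so $\chi(y,\lambda)=0$. Divide by the highest power of $\lambda$ in $\chi$ and let $\lambda\to\infty$. The leading coefficient of $\chi$ vanishes at $(h_0(\xi),\dots,h_m(\xi))$, and so does $A$. ∎

Now let $\Phi$ be a small multilinear polynomial in $q_1,\dots,q_n$, and put

$$\omega=\prod_kq_k(1-q_k),\qquad\Delta_k(s,q)=(\partial_k\Phi)(s_1,\dots,s_{k-1},q_k,\dots,q_n).$$

We make $N=n+2$ runs. Run $j$ has variables $s_j=(s_{j1},\dots,s_{jn})$ and a threshold $\tau_j$. Write

$$d_{jk}=\Delta_k(s_j,q)-\tau_j\omega,\qquad b_{jk}=s_{jk}(1-s_{jk}),\qquad W_j=\prod_kd_{jk}.$$

Run $j$ meets a tie when $W_j=0$.

**Lemma 7:** *Under (H), there are $\tau_j\in(0,\frac1{2n})$, an integer $E\le2^{\mathrm{poly}(|B|)}$, and small polynomials $R_j,C_{jk}$ in $q,s$ such that*

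$$\omega^E=\sum_jR_jW_j+\sum_{j,k}C_{jk}b_{jk}d_{jk}.\tag{3}$$

*Proof.* Let $r$ be a new variable. For $\kappa\in\{1,\dots,n\}^N$, put $y^\kappa=(r\Delta_{\kappa_j}(s_j,q))_{j\le N}$. Each choice of $\kappa$ and of Boolean $s$ gives $n+2$ polynomials in the $n+1$ variables $q,r$. Lemma 6 supplies a small nonzero $A$ that vanishes on all these tuples. Choose $\tau$ in the required range with $A(\tau)\ne0$, and scale $A$ so that $A(\tau)=1$.

The polynomial $A(y^\kappa)$ vanishes for Boolean $s$, and it involves $s_{jk}$ only when $k<\kappa_j$. By Lemma 5,

$$A(y^\kappa)=\sum_j\sum_{k<\kappa_j}b_{jk}H^\kappa_{jk}.$$

Taking divided differences gate by gate gives small $A_j$ with $A(\tau)-A(y)=\sum_j(\tau_j-y_j)A_j(y)$. Now set $r=1/\omega$, so that $\tau_j-y_j^\kappa=-rd_{j\kappa_j}$. With $G_j^\kappa=-rA_j(y^\kappa)$ we obtain

$$1=\sum_jG^\kappa_jd_{j\kappa_j}+\sum_j\sum_{k<\kappa_j}b_{jk}H^\kappa_{jk}.$$

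For $\kappa\in\{1,\dots,n+1\}^N$, let $U_\kappa=\prod_j\prod_{k<\kappa_j}d_{jk}$. Multiplying the last identity by $U_\kappa$ gives

$$U_\kappa=\sum_jG_j^\kappa U_{\kappa+e_j}+\sum_{j,k}C_{jk}^\kappa b_{jk}d_{jk}.$$

Here $e_j$ is the $j$-th unit vector, and $G_j^\kappa$, $C_{jk}^\kappa$ are small families in $q,s,r$.

Start with $U_{(1,\dots,1)}=1$. Expand each $U$ by this identity until some coordinate $\kappa_j$ reaches $n+1$, at which point $U_\kappa$ contains all the factors of $W_j$. The total coefficients of $W_j$ and $b_{jk}d_{jk}$ are sums over lattice paths of length at most $Nn$. Each summand is a product of at most $Nn+1$ members of small families, selected by the path. These coefficients are small by Lemma 4.

Finally, clear the denominators gate by gate. This multiplies the identity by a power $\omega^E$ with $E$ at most exponential, and the powers needed are obtained by repeated squaring. ∎

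**Construction of the Translation:**

*Proof of Proposition 3.* By Lemma 2, it suffices to find a positive program of polynomial length for each $f_v$.

*Step 1: independent bits.* Draw a value in advance for every row of every node's table. For a row with nonzero cells $t_1,\dots,t_m$, use independent bits of probabilities $t_i/(t_i+\dots+t_m)$, for $i<m$. The value is the first $i$ whose bit is 1, or $m$ if there is none. These probabilities can be made coins. Call them $q_1,\dots,q_n$, adding a dummy coin $\frac12$ if there are none.

The event $\{G=v,e\}$ is a Boolean function $\varphi$ of the bits, with a polynomial-size circuit. Hence

$$f_v=\sum_{x\in\{0,1\}^n}\varphi(x)w_x(q),\qquad w_x(q)=\prod_kq_k^{x_k}(1-q_k)^{1-x_k}.$$

Choose $x^*$ with $\varphi(x^*)=1$, and let $\Phi$ be this sum without the term $w_{x^*}$. Then $\Phi$ is small and multilinear, with values in $\{0,1\}$ on the vertices. If $\bar x^*$ is the opposite vertex, then $w_{x^*}-\omega=w_{x^*}(1-w_{\bar x^*})$, so this function can be appended.

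*Step 2: the runs.* Apply Lemma 7 to $\Phi$. Append the coin

$$\rho=\omega^{E+1}/(2M^*),$$

where the constant $M^*\ge1$ will be fixed in Step 4. For each $j$, and for $k=1,\dots,n$ in turn, apply Lemma 3(ii) to $d_{jk}$ and let $s_{jk}$ be the resulting coin $\sigma$. This is possible because $d_{jk}$ depends only on $q$ and $s_{j1},\dots,s_{j,k-1}$. Then apply Lemma 3(ii) to each $\Phi(s_j)$ and to each $Z_j=R_jW_j$. Put $T=\sum_jZ_j^+$.

*Step 3: an identity up to multiples of $\rho$.* Write $a\approx b$ if $a-b=\rho Q$ on Θ, where $Q$ is a small polynomial in the coins whose circuit does not depend on $M^*$. The coin $\rho$ counts as an input of that circuit. The relation is preserved by sums of polynomial length and by multiplication by such polynomials. By (2), every $d^\pm$ is such a polynomial.

By (2) we have $b_{jk}d_{jk}\approx0$ and $Z_j^+-Z_j^-=Z_j$. So (3) gives

$$T\approx\omega^E+\sum_jZ_j^-.\tag{4}$$

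Since $d_{jk}$ is a factor of $Z_j$, (2) also gives $Z_j^+b_{jk}\approx0$. Apply Lemma 5 to $\Phi-\Phi^2$. It follows that

$$Z_j^+\Phi(s_j)\approx Z_j^+\big(\Phi(s_j)^2+2\rho^2\big).\tag{5}$$

Multilinearity gives $\Phi(q)-\Phi(s_j)=\sum_k(q_k-s_{jk})(d_{jk}+\tau_j\omega)$. By (2),

$$(q_k-s_{jk})d_{jk}\approx q_kd_{jk}^++(1-q_k)d_{jk}^-.$$

Adding $w_{x^*}$, we get

$$f_v\approx\tfrac12\omega+\Phi(s_j)+V_j,\tag{6}$$

where

$$V_j=(w_{x^*}-\omega)+(\tfrac12-n\tau_j)\omega+\sum_k\Big(q_kd_{jk}^++(1-q_k)d_{jk}^-+\tau_j\omega\big(q_k+(1-s_{jk})\big)\Big).$$

Every term of $V_j$ can be appended. Multiply (6) by $Z_j^+$, sum over $j$, and use (4) and (5). This gives an exact identity

$$Tf_v=V+\tfrac12\omega^{E+1}+\rho Q^*,$$

where $Q^*$ is a small polynomial in the coins and

$$V=\tfrac12\omega\sum_jZ_j^-+\sum_jZ_j^+\big(\Phi(s_j)^2+2\rho^2+V_j\big).$$

The function $V$ can also be appended.

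*Step 4: absorbing the error.* The circuit for $Q^*$ does not depend on $M^*$. We may therefore take $M^*$ to be its constant from Lemma 3(i), and append $M^*+Q^*$. Since $\frac12\omega^{E+1}=\rho M^*$,

$$f_v=\frac{V+\rho\,(M^*+Q^*)}{T}.$$

This completes a positive program of polynomial length. ∎

## 4 From SLPs to Circuits

### 4.1 Eliminating Recursion

We recover the answers from a Taylor expansion of the least solution. The difficulty is that the equations may be singular for all parameter values. We remove the singularities by adjoining eigenvectors, as in the computation of turning points [Moore and Spence, 1980].

To *trim* an SLP, delete the atoms with no refutation and the clauses containing them, and then the atoms not reachable from the goal atoms. If the goal atoms have finite probability, then every remaining atom has positive finite probability.

**Proposition 4:** *If $S$ is a translation of $B$, then $L(B)\le\mathrm{poly}(|S|,|B|)$.*

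*Proof.* Trim $S$. The least solution $x(\theta)$ is semialgebraic, so it is analytic on some open ball $U\subseteq\Theta$ [Bochnak et al., 1998]. For a strongly connected component $C$ of the dependency graph, let $J=\partial\Psi_C/\partial x_C$, evaluated at $x(\theta)$. Shrink $U$ so that each $\det(I-J)$ vanishes everywhere or nowhere on $U$.

*Singular components.* Suppose the determinant vanishes. Then $C$ contains a cycle, and $J$ is nonnegative and irreducible.

We recall why its spectral radius is at most 1. Iterate $\Psi_C$ from zero, holding the lower components at their final values. Let $e_t$ be the error and $J_t$ the Jacobian at step $t$. Then $e_t\to0$, and $e_t\ne0$ because refutations can traverse a cycle arbitrarily often. Nonnegativity of the coefficients gives $e_{t+1}\ge J_{t_0}e_t$ for $t\ge t_0$. If $J$ had radius above 1, so would the irreducible matrix $J_{t_0}$ for large $t_0$. Multiplying by its positive left eigenvector contradicts $e_t\to0$.

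So 1 is a simple eigenvalue of $J$, with positive left and right eigenvectors $u$ and $w$. Normalize $\sum_iw_i=1$.

The map $\Psi_C$ is not affine in $x_C$. Otherwise $x_C=Jx_C+b$ with $b\ge0$, and multiplying by $u$ would give $b=0$. No atom of $C$ would then have a refutation. Hence the second derivative in $x_C$ satisfies $u\cdot\Psi_C''(w,w)>0$.

Adjoin $w$ as unknowns, with equations $(J-I)w=0$ and $\sum_iw_i=1$. Their solution is analytic in $\theta$. Suppose $(\xi,\nu)$ is in the kernel of the Jacobian of all the equations for $C$ with respect to $(x_C,w)$. Then

$$(J-I)\xi=0,\qquad\Psi_C''(\xi,w)+(J-I)\nu=0,\qquad\sum_i\nu_i=0.$$

The first equation gives $\xi=cw$. Multiplying the second by $u$ gives $c=0$. Then $\nu$ is a multiple of $w$, and the third equation gives $\nu=0$.

*Expansion.* Do this for every singular component. We obtain a system $F(\theta,z)=0$ with circuits of size $\mathrm{poly}(|S|)$ and an analytic solution $z(\theta)$. Its Jacobian in $z$ is block triangular with injective diagonal blocks, so it is injective.

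Fix $\theta_0\in U$, and let $\Lambda$ be a left inverse of that Jacobian at $\theta_0$. Starting from the constant $z(\theta_0)$, iterate

$$z\leftarrow z-\Lambda F(\theta,z).$$

An error $\epsilon$ becomes $O(|\theta-\theta_0||\epsilon|+|\epsilon|^2)$. Each step therefore gains one order of accuracy at $\theta_0$.

Put $d=|B|$. Run $2d$ steps at $\theta_0+t(\theta-\theta_0)$, computing modulo $t^{2d+1}$, and normalize the goal probabilities. With polynomially many operations, this gives the series $\Pi(t)$ of $\pi_v(\theta_0+t(\theta-\theta_0))$ modulo $t^{2d+1}$.

*Reconstruction.* Over the field $\mathbb R(\theta)$, solve the linear equations

$$a\equiv b\,\Pi\pmod{t^{2d+1}},\qquad b(1)=1$$

for polynomials $a(t),b(t)$ of degree at most $d$. This takes $O(d^3)$ operations. The true numerator and denominator, suitably scaled, form a solution $(a^*,b^*)$. For any solution, $ab^*-a^*b$ has degree at most $2d$ and is divisible by $t^{2d+1}$, so it is zero. Thus $a(1)=\pi_v(\theta)$. ∎

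Propositions 1 and 4 prove Theorem 1.

*Proof of Theorem 3.* Each $f_v$ is a sum, over the states of the network, of a product of table cells. Any sequence of such polynomials, one for each size, is in VNP. So (a) bounds $L(B)$ polynomially, and Theorem 1 gives (b).

Conversely, take $n^2$ independent Boolean atoms with probabilities $\theta_{ij}$. Add $O(n^2)$ deterministic nodes that test whether they form a permutation matrix. The probability that they do is

$$\prod_{i,j}(1-\theta_{ij})\cdot\operatorname{per}\Big(\frac{\theta_{ij}}{1-\theta_{ij}}\Big).$$

Under (b), Theorem 1 gives polynomial-size circuits for this function. Substitute $\theta_{ij}=t_{ij}/(1+t_{ij})$, remove the prefactor and apply (F1). The permanent is then in VP, which is (a).

Clearly (c) implies (b). Under GRH, (a) implies (H), and Proposition 3 gives (c). ∎

### 4.2 Limits of Direct Translations

The first limit follows quickly from Jerrum and Snir [1982]. It shows that recursion is essential for (c).

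**Proposition 5:** *There are queries $B_n$ with $|B_n|$ and $L(B_n)$ polynomial in $n$ whose non-recursive direct translations have size $2^{\Omega(n)}$.*

*Proof.* Include each arc $a$ of the complete digraph on $n$ vertices independently with probability $\theta_a$. Ask whether the result is a spanning tree directed to a fixed root. The matrix-tree theorem bounds $L(B_n)$. The lowest-degree homogeneous part of the answer is the generating polynomial of these trees.

In a non-recursive SLP, the lowest-degree part of every atom has nonnegative coefficients, so such parts never cancel. To compute them, replace each label $1-\theta_a$ by 1, and keep only the clauses of minimal degree for each head. This gives a monotone circuit of size $O(|S|)$ for the generating polynomial. Jerrum and Snir proved that such circuits have size $2^{\Omega(n)}$. ∎

The second limit explains why Section 3.3 needs a proof of positivity. The loop of Section 3.1 works wherever its polynomial happens to be positive. No construction of the polynomial itself can work in that way.

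**Proposition 6:** *If $P(A/S)$ equals a nonzero polynomial $f$ on a nonempty open subset of Θ, then $f>0$ on all of Θ.*

*Proof.* Trim $S$ for the goal $A$. Given $\theta'\in\Theta$, take a line through $\theta'$ that meets the open subset. Parametrize its intersection with Θ by $t\in I$. On some subinterval $I_0$, the least solution $x(t)$ is analytic and $x_A=f$. The Zariski closure of its graph is an irreducible real curve $\Gamma$, on which $x=\Psi(t,x)$ and $x_A=f(t)$.

Let $\Gamma^+$ be the part of $\Gamma$ where $t\in I$ and $x\ge0$. Its points dominate the least solution. Their coordinates are therefore bounded away from zero, locally uniformly in $t$. They are also bounded above, because $x_A=f(t)$ and $A$ depends on every atom. So $\Gamma^+$ is open in $\Gamma$, and its projection to $I$ is proper.

Above each $t\in I_0$ there is exactly one point of $\Gamma^+$, since a larger solution would have a larger $x_A$. A real algebraic curve has an even number of half-branches at every point [Bochnak et al., 1998, Section 9.5]. Hence the number of points above $t$ is odd for all but finitely many $t\in I$. By properness, the projection is onto. A point above $\theta'$ shows that $f(\theta')>0$. ∎

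## 5 Conclusion and Further Work

For finite queries, and with size measured after grounding, the BLPs that have small SLPs are exactly those that have small arithmetic circuits. Safety is one sufficient condition among many. For instance, Theorem 1 applies to the spanning-tree queries above and to the tractable unions of conjunctive queries of Dalvi and Suciu [2012], whose evaluation uses inclusion–exclusion. No combining functions need to be added to the SLP. Read as a claim about polynomial size, the suggestion that BLPs are more expressive than SLPs is equivalent to VP ≠ VNP.

Three questions remain open:

- Can the overhead for complete SLPs be made polynomial?
- Can GRH be removed from Theorem 3?
- What determines the smallest direct translation of an individual query? Proposition 6 suggests that the length of a proof of positivity matters as well as $L(B)$.
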